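# Keyless Threshold Secrecy and Optimal Recovery for Quantized Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $m$ sensors whose $n$ readings form a matrix of rank $r$. Each reading is reported as one locally private bit, and the sensors neither share keys nor communicate. We prove that a memoryless quantizer turns these bits into a threshold secret-sharing scheme for the data. If a message carries $I$ nats and the quantizer has resolution $\delta$, the threshold for $k$ sensors is $knI=r(k+n)\log(1/\delta)$. Below it, their messages are statistically indistinguishable from coin flips, provided the low-rank factors fluctuate slightly. Above it, every entry of generic incoherent data is recovered to accuracy nearly $\delta$, despite a small constant fraction of adversarial errors. For fixed rank, the resulting error $\exp[-(1+o(1))Imn/(r(m+n))]$ has the best possible exponent, including its constant. For an arbitrary set of intercepted messages, what is learned is determined by a dense core of the interception graph. A second scheme gives secrecy and nearly exponential accuracy in polynomial time.**

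***Index Terms*—low-rank matrix, quantization, secret sharing, local differential privacy, sharp threshold.**

## I. Introduction

Synchronized sensors, such as the phasor measurement units of a power grid, produce data that are both sensitive and close to low-rank. Gao, Wang, Wang and Chow [7] proposed to use the second property to protect the first. Each sensor adds noise to its readings and quantizes them. An operator who hears all sensors exploits the low rank to recover the data, whereas an eavesdropper who hears only a few should learn little.

Ref. [7] proved the first half of this proposal, with a root-mean-square error of order $\sqrt{r/\min(m,n)}$. Other guarantees for quantized matrix entries also decay polynomially [3], [6], and [21] quantified the privacy of an individual user. To our knowledge, the second half has not been established in a strong sense. Additive noise does not provide it: for $k\le m\le n$, the same recovery bound gives an eavesdropper with $k$ sensors its own rows with error $O(\sqrt{r/k})$.

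This paper establishes both halves, with a common sharp threshold. Each sensor hashes a finely quantized reading to one bit and randomizes that bit afterwards. The insignificant digits of the low-rank signal then act as a key that only a large enough group of sensors can reconstruct. The threshold can be placed anywhere. For instance, any 99% of the sensors can produce what looks like pure noise while all of them together determine every entry with exponentially small error. We also show that no scheme with the same privacy and communication budgets has a better error exponent.

Several ingredients have precedents. Boufounos [4] obtained exponential accuracy from non-monotone scalar quantization of noiseless Gaussian projections, and [5] used such quantizers to hide large distances. Ref. [2] obtained exponential accuracy with adaptive thresholds. These works do not treat entrywise measurements or identify the optimal exponent. Keyless secrecy for correlated sensors was studied by Luh and Kundur [15] through equivocation rates. Secret sharing with one-bit shares and a small threshold gap is possible when a dealer knows the whole secret [14], but here there is no dealer.

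The closest principle is that random bins of correlated sources are uniform at low rates and decodable at high rates [23]. That theorem concerns a fixed number of sources and long independent repetitions. We have a single sample of a growing number of algebraically dependent sources, each binned to one bit. The main work is to control the sets of entries on which two low-rank matrices can agree. All-or-nothing transitions are known in sparse regression [17], and dense subgraphs govern recovery in planted subgraph models [13].

Section II sets up the problems. Section III treats sets of sensors, optimality and computation. Section IV treats arbitrary sets of messages, and Section V concludes. The Appendix contains the proofs.

## II. Problem Formulation and Motivation

Let $L=UV^T\in\mathbb R^{m\times n}$, where $m,n\ge2$, $r\le\min(m,n)$, and the rows $u_i$ of $U$ and $v_j$ of $V$ lie in $[-1,1]^r$. Sensor $i$ reads $M_{ij}=L_{ij}+C_{ij}$ at time $j$, where $C$ contains errors. We regard rows and columns as vertices of a bipartite graph and entries $e=(i,j)$ as edges. The factor vector at a vertex $v$ is $x_v$. Logarithms are natural, and $\|\cdot\|_\infty$ is the largest absolute entry.

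Fix a resolution $\delta=e^{-\Lambda}$. The *cell* of a number $t$ and the message for entry $e$ are

$$q_e(t)=\lfloor t/\delta+\omega_e\rfloor,\qquad Y_e\sim P\big(\cdot\mid H_e(q_e(M_e))\big).\tag{1}$$

The dithers $\omega_e$ are uniform on $[0,1)$. The labels $H_e(z)$, $z\in\mathbb Z$, have a law $\pi$ on a finite alphabet. All are independent and **public**, and $Z$ denotes their collection. The channel $P$ has finitely many outputs, acts independently on each entry, and satisfies $0<P(y|a)\le e^\varepsilon P(y|a')$. Each reading is therefore $\varepsilon$-locally differentially private.

Let $Q$ be the output law under $\pi$, and put

$$\iota(a,y)=\log\frac{P(y|a)}{Q(y)},\qquad I=\mathbb E\,\iota,\qquad D_*=\frac{r\Lambda}{I}.\tag{2}$$

We assume $I>0$. Note that $|\iota|\le\varepsilon$. The main example is *randomized response*: a uniform label bit is flipped with probability $1/(1+e^\varepsilon)$. With $h_2$ the binary entropy, it has

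$$I=I_\varepsilon:=\log 2-h_2\big(1/(1+e^\varepsilon)\big).$$

Random symbol errors, random losses, more levels and multiple copies can all be included in $P$.

We use three conditions on the data.

- Random factors are *$\sigma$-smooth*, $0<\sigma\le1$, if each scalar entry of $(U,V)$ has conditional density at most $1/\sigma$ given all the others.
- Factors are *$\kappa$-regular*, $0<\kappa\le1$, if for every $t\le r$, any $t$ distinct rows of $U$, or of $V$, restricted to their first $t$ coordinates have determinant at least $\kappa^t$ in absolute value.
- A $k\times n$ matrix of rank $r$ is *$\mu$-incoherent* if orthonormal bases of its column and row spaces have squared row norms at most $\mu r/k$ and $\mu r/n$.

Both $\sigma$ and $\kappa$ may be exponentially small. Smooth factors are regular with high probability (Lemma 1).

For an example, take arbitrary nominal factors with entries in $[-\frac12,\frac12]$ and add independent fluctuations uniform on $[-\frac\sigma2,\frac\sigma2]$. The result is $\sigma$-smooth. If an eavesdropper's view is close to one fixed law for all smooth sources, it cannot distinguish *any* two nominal data sets, even in the rows it taps. This is our notion of secrecy.

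Some fluctuation is necessary. If two deterministic data sets give single-sensor views within total variation $\zeta$, the full views are within $m\zeta$, because sensors act independently given $Z$. Strong secrecy would then rule out recovery.

We ask three questions.

**(P1)** Which sets of sensors reveal nothing, and which determine their data?

**(P2)** What is the best accuracy for given privacy and communication budgets?

**(P3)** What does an arbitrary set $\Omega$ of messages reveal?

In secrecy statements for (1), $C$ is any fixed matrix. In recovery statements, an adversary who knows everything may alter some of the messages generated with $C=0$. This covers sparse sensor errors of any size as well as tampering in transit.

## III. Secrecy and Recovery for Sets of Sensors

Given a class of admissible factors, we form a codebook $\mathcal N$ as follows. Put $\eta=\delta/(2r\Lambda)$, and partition $[-1,1]^r$ into equal cubes of side in $[\eta/2,\eta]$. For each assignment of cubes to vertices that contains admissible factors, keep one such choice and put its product in $\mathcal N$. The *score* of a matrix $X$ at entry $e$ is

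$$\psi_e(X)=\iota\big(H_e(q_e(X_e)),Y_e\big).\tag{3}$$

Maximizing the total score is maximum likelihood estimation.

### A. A sharp threshold

**Theorem 1.** *Fix the channel and $\gamma\in(0,1)$.*

*(a) There is $c>0$ such that the following holds for $\sigma$-smooth factors with $\log(mn/\sigma)\le c\Lambda$. With probability at least $1-\delta^c$ over $Z$,*

$$\mathrm{TV}\big(\mathrm{Law}(Y_{S\times[n]}\mid Z),\,Q^{\otimes kn}\big)\le\delta^c\tag{4}$$

*simultaneously for all sets $S$ of sensors whose size $k$ satisfies*

$$\frac{kn}{k+n}\le(1-\gamma)D_*.$$

*(b) For fixed $r$ and $\mu$ there are $c,\tau>0$ such that the following holds. Let $S$ be a set of $k$ sensors with*

$$\frac{kn}{k+n}>(1+\gamma)D_*.$$

*Suppose its data $L_S$ are $\mu$-incoherent with $\kappa$-regular factors, and $\log(mn/\kappa)\le c\Lambda$. Build $\mathcal N$ from this class. Let at most a fraction $c$ of the messages in each row and column of $S\times[n]$ be altered. With probability at least $1-\delta^c$, some $\hat L\in\mathcal N$ has average score at least $I-\tau$ in every row and column, and every such $\hat L$ satisfies*

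$$\|\hat L-L_S\|_\infty\le\delta^{1-\gamma}.\tag{5}$$

To see the consequence, fix $r,\mu,\varepsilon$ and fractions $0<a<b\le1$. Suppose $m\le n$ and $\log(n/\sigma)=o(m)$. The values of $kn/(k+n)$ at $k=bm$ and $k=am$ have ratio at least $b(1+a)/(a(1+b))>1$. Placing $D_*$ midway between them gives $\Lambda=\Theta(m)$.

Then any $am$ sensors emit bits within $e^{-\Omega(m)}$ of fair coins. Any given $bm$ sensors with incoherent data determine all their entries within $e^{-\Omega(m)}$. A constant fraction of corrupted entries causes no error floor, whereas the bound in [7], which assumes no incoherence, contains a term $\sqrt{s/mn}$ for $s$ errors.

### B. Optimality of the error exponent

The next result allows even a centralized encoder with feedback.

**Theorem 2.** *Let $\pi$ achieve the capacity $I$ of $P$, and fix $\gamma\in(0,1)$. There is $c>0$ such that the following holds. Let the entries of $U$ and $V$ be independent and uniform on $[-1,1]$. Consider any scheme that uses $P$ a total of $mn$ times, with inputs depending arbitrarily on the data, shared randomness and earlier outputs. If $\log(mn)\le c\Lambda$ and $mn/(m+n)\le(1-\gamma)D_*$, then every decoder satisfies*

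$$\mathbb P\big(\|\hat L-L\|_F/\sqrt{mn}\le\delta\big)\le\delta^c+2e^{-cmn}.\tag{6}$$

*With $I=I_\varepsilon$, the same holds for every scheme that sends one $\varepsilon$-locally private bit per entry.*

Uniform factors of fixed rank are regular and incoherent with high probability. Hence, when $\log(mn)=o(\min(m,n))$, Theorems 1 and 2 show that the optimal error for this source is

$$\exp\Big[-(1+o(1))\,\frac{I\,mn}{r(m+n)}\Big].\tag{7}$$

Scheme (1) attains (7) while hiding the data from every group containing a fixed fraction, less than one, of the sensors when $m\le n$. Secrecy therefore costs nothing in the exponent.

The polynomial lower bound in [7] does not conflict with (7). It assumes that Gaussian noise is added *before* quantization, which local privacy does not require.

Ref. [7] also asked whether a bit budget should go to more levels or to more copies. By (7), hashed designs are ranked by the capacity of the resulting channel. For example, $W$ binary reports at privacy level $\varepsilon/W$ have capacity $WI_{\varepsilon/W}\approx\varepsilon^2/(8W)$ for small $\varepsilon$, so splitting the privacy budget is harmful.

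### C. A polynomial-time algorithm and its analysis

The decoder in Theorem 1 is an exhaustive search. An efficient variant sends bits at many scales and encrypts them with hashes of earlier readings. Multiscale one-bit queries have been used for scalar estimation, for example in [12], and chaining of blocks is familiar from wiretap coding [18].

Let $C=0$, let $m$ divide $n$, and cut $L$ into $m\times m$ blocks. For a small constant $\beta$ and a large constant $\Gamma$, set

$$p=\frac{\Gamma\log n}{m},\quad R=\lfloor\beta/p\rfloor,\quad\Delta_\ell=r2^{-\ell},\quad\delta=2^{-R/2}.$$

Give each entry an independent public stage $\ell_e$, with $\mathbb P(\ell_e=\ell)=p(1-p)^\ell$ for $\ell\ge0$, and an independent public phase $\phi_e$ uniform on $[0,1)$. Include these in $Z$. Let $s$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. With labels uniform on $\{\pm1\}$, sensor $i$ computes

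$$s\Big(\frac{L_{ij}}{4\Delta_{\ell_{ij}}}+\phi_{ij}\Big)\cdot H_{i,j-m}\big(q_{i,j-m}(L_{i,j-m})\big).\tag{8}$$

The second factor, the *pad*, is $1$ in the first block. The sign (8) is sent by randomized response at level $\varepsilon/2$. A reading affects two messages, so it remains $\varepsilon$-locally private. Put $\rho=\tanh(\varepsilon/4)$.

**Algorithm 1.** Process the blocks in order.

1. Compute the pads from the estimate of the previous block. Remove them to obtain signs $Y'_e$, and set $X=0$.
2. For $\ell=0,\dots,R-1$, do the following.
   - Form
$$G_e=X_e+\frac{\Delta_\ell}{p\rho}\mathbf 1_{[\ell_e=\ell]}\,Y'_e\,s\Big(\frac{X_e}{4\Delta_\ell}+\phi_e+\frac14\Big).$$
   - For each $(i,j)$, delete row $i$ and column $j$ of $G$. Take a best rank-$r$ approximation, clip its entries to $[-r,r]$, and take a best rank-$r$ approximation $B$ of the result.
   - Set $X_{ij}=G_{i,-j}B^+G_{-i,j}$, where $B^+$ is the pseudoinverse.
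3. Output $X$ as the estimate of the block.

**Theorem 3.** *Fix $r,\nu,\varepsilon$. There are $\beta,\Gamma,c>0$ such that the following hold whenever $\log n\cdot\log(n/\sigma)\le cm$.*

*(a) Suppose every $(m-1)\times(m-1)$ submatrix of every block has $r$-th singular value at least $m/\nu$. With probability at least $1-1/n$, Algorithm 1 returns $\hat L$ with*

$$\|\hat L-L\|_\infty\le e^{-cm/\log n}.$$

*(b) Suppose the factors are $\sigma$-smooth, and fix at most $cm/\log n$ sensors. Replacing all their messages after the first block by independent fair signs changes the joint law of their messages and $Z$ by at most $e^{-cm/\log n}$ in total variation.*

The algorithm uses $O(mnR)$ singular value decompositions and no feedback. Its exponent is within a factor $O(\log n)$ of (7). The first block is protected only by local privacy.

## IV. Extension to Arbitrary Sets of Measurements

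For $\Omega\subseteq[m]\times[n]$ and a vertex set $T$, let $\Omega[T]$ be the edges of $\Omega$ with both ends in $T$. The *$D$-core* of $\Omega$ is the smallest set $T$ maximizing

$$|\Omega[T]|-D|T|.\tag{9}$$

It is unique because (9) is supermodular. For a complete $k\times n$ rectangle, (9) is bilinear in the numbers of rows and columns of $T$. Its core is therefore empty if $kn/(k+n)\le D$ and is the whole rectangle otherwise.

**Theorem 4.** *Fix the channel and $\gamma,\theta\in(0,1)$. There is $c>0$ such that the following hold for scheme (1), for every rank $r$ and every $\Omega$.*

*(a) Let the factors be $\sigma$-smooth with $\log(mn/\sigma)\le c\Lambda$. Let $T$ be the $(1-\gamma)D_*$-core of $\Omega$, and put $\Omega'=\Omega\setminus\Omega[T]$. Then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_{\Omega'}\mid Z,x_T),\,Q^{\otimes|\Omega'|}\big)\le\delta^c.\tag{10}$$

*(b) Let the factors be $\kappa$-regular with $\log(mn/\kappa)\le c\Lambda$. Let $T$ be the $(1+\gamma)D_*$-core, and suppose $N=|\Omega[T]|>0$. Let at most $cN$ messages be altered. Let $\hat L$ maximize the total score on $\Omega[T]$ over the codebook of $\kappa$-regular factors on $T$. With probability at least $1-e^{-cN}$, we have $|\hat L_e-L_e|\le\delta$ for all but $\theta N$ entries of $\Omega[T]$.*

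Messages inside the core depend on the data only through $x_T$. Part (a) thus says that the entire view can be simulated from the core factors. Part (b) says that almost all core entries are actually revealed. Up to an arbitrarily small change in the density parameter, an observer learns the core and nothing else. No random sampling or spectral gap is assumed, and the constants do not depend on $r$.

## V. Conclusion and Discussions

Low rank can replace both the key and the dealer in threshold secret sharing. A single density, $r\log(1/\delta)/I$ messages per row or column, separates secrecy from recovery and determines the optimal error exponent.

The results have limits. The sharp threshold is attained by exhaustive search, and the efficient scheme has a wider gap and an exposed first block. The eavesdropper in Theorem 1 may choose sensors after seeing $Z$, but not after seeing messages. The constants have not been optimized.

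Finally, the data must be low-rank at the scale of the quantizer. A dense perturbation of size $\zeta\delta$, independent of $Z$, changes each cell with probability at most $\zeta$ and is absorbed by the error budget for small $\zeta$. Larger sensor noise forces a larger $\delta$, while secrecy needs $\delta$ far below the common fluctuation $\sigma$.

## Appendix

In Appendices B–E, $o(1)$ denotes a quantity that tends to zero with $c$, uniformly in all parameters not fixed by the theorem. The hypotheses imply $\Lambda\ge1/c$.

Adding vertices to, or removing them from, a $D$-core $T$ gives

$$|\Omega[T\cup T']\setminus\Omega[T]|\le D|T'|\quad\text{if }T'\cap T=\emptyset,\tag{11}$$

$$|\{e\in\Omega[T]:e\text{ meets }T'\}|\ge D|T'|\quad\text{if }T'\subseteq T.\tag{12}$$

### A. Supporting lemmas

**Lemma 1.** *$\sigma$-smooth factors fail to be $\kappa$-regular with probability at most $6(m+n)\sqrt{\kappa/\sigma}$.*

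*Proof:* A variable $z$ with density at most $1/\sigma$ satisfies $\mathbb E|z-a|^{-1/2}\le3/\sqrt\sigma$ for every $a$. A $t\times t$ determinant almost surely equals its leading minor of order $t-1$ times $z_{tt}-a$, where neither the minor nor $a$ depends on the corner entry $z_{tt}$. By induction, $\mathbb E|\det|^{-1/2}\le(3/\sqrt\sigma)^t$.

Markov's inequality and a union bound give failure probability at most $\sum_{t\ge1}y^t$, where $y=3(m+n)\sqrt{\kappa/\sigma}$. This is at most $2y$ if $y\le\frac12$. Otherwise the claim is trivial. ∎

Let $T$ be a vertex set and $A$ an edge set with no edge inside $T$. With $d_v$ the degree in $A$, define

$$w_T(A)=\sum_{v\notin T}\frac{r\,d_v}{d_v+2r}.\tag{13}$$

This is a lower bound on the number of independent constraints that the entries in $A$ impose on the factors outside $T$.

**Lemma 2.** *(i) There are an ordering of the vertices with $T$ first and a set $A_0\subseteq A$, with $|A_0|\ge w_T(A)$, in which each vertex has at most $r$ earlier neighbors.*

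*(ii) If $T$ is the $D$-core of $\Omega$ and $A\subseteq\Omega\setminus\Omega[T]$, then $|A|\le(D/r+2)\,w_T(A)$.*

*Proof:* (i) Order all vertices at random and then move $T$ to the front. At each vertex keep as many edges to earlier vertices as possible, up to $r$. For $v\notin T$ of degree $d$, the number of earlier neighbors dominates a uniform variable on $\{0,\dots,d\}$. The expected number kept is therefore at least $d/2$ if $d\le r$, and at least $r-\frac{r(r+1)}{2(d+1)}$ if $d\ge r$.

Both quantities are at least $rd/(d+2r)$. For the second, use $(r+1)(d+2r)\le4r(d+1)$ when $d\ge r$. Some ordering attains the expectation.

(ii) Let $T'=\{v\notin T:d_v>D\}$. By (11), at most $D|T'|$ edges of $A$ lie inside $T\cup T'$. Every other edge meets a vertex outside $T\cup T'$. Hence $|A|\le\sum_{v\notin T}\min(d_v,D)$. Now use $d/(d+2r)\ge\min(d,D)/(D+2r)$. ∎

**Lemma 3.** *Let the factors be $\sigma$-smooth. Given $x_T$, fix intervals $J_e$ of length $l\le\sigma\kappa$. Then*

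$$\mathbb P\big(\kappa\text{-regular, and }L_e\in J_e\ \forall e\in A\mid x_T\big)\le\Big(\frac{l}{\sigma\kappa}\Big)^{\lceil w_T(A)\rceil}.$$

*Proof:* Expose the vectors in the order of Lemma 2. Suppose $v$ has $t\le r$ earlier neighbors in $A_0$. If their determinant on the first $t$ coordinates is below $\kappa^t$ in absolute value, the event has already failed.

Otherwise, condition also on the last $r-t$ coordinates of $x_v$. The $t$ constraints confine its first $t$ coordinates to a set of volume at most $(l/\kappa)^t$. Their conditional density is at most $\sigma^{-t}$, by smoothness and the chain rule. Multiply these bounds over $v$. ∎

We also use the sign-pattern bound: $s$ real polynomials of degree at most two in $d$ variables realize at most $(50s)^d$ patterns in $\{-,0,+\}^s$. This follows from [16, Thm. 6.2.1] for $s\ge d\ge2$ and is elementary otherwise. It was applied to low-rank prediction in [19].

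**Lemma 4.** *Fix $x_T$, an edge set $\Omega'$ with no edge inside $T$, and intervals $J_e$. As the remaining factors of $X$ vary, at most $(mn)^{21t}$ sets $A=\{e\in\Omega':X_e\in J_e\}$ satisfy $\lceil w_T(A)\rceil=t$.*

*Proof:* Call $v\notin T$ heavy if $d_v>r$, and light otherwise. By (13), $\sum_{v\notin T}\min(d_v,r)\le3t$. So the heavy vertices have at most $3t$ coordinates in total, and at most $3t$ edges of $A$ meet light vertices.

There are at most $(m+n+1)^{3t}(mn+1)^{3t}$ choices of these vertices and edges. The rest of $A$ is determined by the signs of at most $2mn$ polynomials of degree at most two in the heavy coordinates. This gives at most $(100mn)^{3t}$ further choices. Since $mn\ge4$, the product is at most $(mn)^{21t}$. ∎

### B. Proof of Theorems 4(a) and 1(a)

We adapt the fractional-moment method for channel resolvability [10]. Fix the dithers. A fixed $C$ only shifts the cells, so we may take $C=0$.

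Let $I_\lambda=\lambda^{-1}\log\mathbb Ee^{\lambda\iota}$. This is at most $\varepsilon$ and tends to $I$ as $\lambda\downarrow0$. Choose $\lambda\in(0,1]$ with $(1-\gamma)I_\lambda\le(1-\gamma/2)I$. Put

$$\kappa=\sigma\delta^{\gamma/4},\qquad\zeta=\frac{\delta}{\sigma\kappa}=\frac{\delta^{1-\gamma/4}}{\sigma^2}.$$

Let $\mathcal R$ be the event of $\kappa$-regularity. Lemma 1 gives $\mathbb P(\mathcal R^c)\le6(m+n)\delta^{\gamma/8}$.

Fix $x_T$ with $\mathbb P(\mathcal R\mid x_T)\ge\frac12$. Let $L$ and $L'$ be independent draws of the source conditioned on $x_T$ and $\mathcal R$. Given the labels, the likelihood ratio of $Y_{\Omega'}$ against $Q^{\otimes|\Omega'|}$ is

$$\mathcal L(y)=\mathbb E_{L'}\exp\sum_{e\in\Omega'}\iota\big(H_e(q_e(L'_e)),y_e\big).$$

The relative entropy, averaged over the labels, is $\mathcal K=\mathbb E\log\mathcal L(Y)$.

Condition on $L$, on the labels of its cells, and on $Y$. If $L'_e$ and $L_e$ lie in different cells, the label of $L'_e$ is fresh and its factor in $\mathcal L(Y)$ has mean one. Let $p_A(L)$ be the probability that the cells of $L'$ and $L$ agree exactly on $A\subseteq\Omega'$, and put $\iota_A=\sum_{e\in A}\psi_e(L)$. Jensen's inequality gives

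$$\mathcal K\le\mathbb E\log\Big(1+\sum_{A\ne\emptyset}p_A(L)e^{\iota_A}\Big)\le\frac1\lambda\,\mathbb E_L\sum_{A\ne\emptyset}p_A(L)^\lambda e^{\lambda I_\lambda|A|}.\tag{14}$$

The second step uses $\log(1+\sum a_i)\le\lambda^{-1}\sum a_i^\lambda$. It also uses that, given $L$, the terms of $\iota_A$ are independent copies of $\iota$.

Group the sets $A$ by $t=\lceil w_T(A)\rceil\ge1$. By Lemma 4, at most $(mn)^{21t}$ of them have $p_A(L)>0$. By Lemma 3, $p_A(L)\le2\zeta^t$. By Lemma 2(ii), $I_\lambda|A|\le t\big((1-\gamma/2)\Lambda+2\varepsilon\big)$. For small $c$, therefore,

$$\mathcal K\le\frac2\lambda\sum_{t\ge1}\exp\Big\{t\Big[21\log(mn)+\lambda\Big(2\log\frac1\sigma+2\varepsilon-\frac{\gamma\Lambda}4\Big)\Big]\Big\}\le\frac4\lambda\delta^{\lambda\gamma/8}.$$

By Pinsker's inequality, the mean total variation for the conditioned source is at most $\sqrt{\mathcal K/2}$. The excluded values of $x_T$ have probability at most $2\mathbb P(\mathcal R^c)$. Removing the conditioning on $\mathcal R$ costs a further $\mathbb P(\mathcal R^c)$. This proves (10).

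For Theorem 1(a), the core of $S\times[n]$ is empty. Keep the dithers fixed and the source conditioned on $\mathcal R$. Changing one label $H_e(z)$ changes the total variation by at most $\mathbb P(q_e(L_e)=z\mid\mathcal R)$, which is at most $2\zeta$ by Lemma 3. The squares of these probabilities sum to at most $2mn\zeta\le\delta^{1/2}$.

By McDiarmid's inequality, the total variation exceeds its mean by $\delta^{1/8}$ with probability at most $\exp(-2\delta^{-1/4})$. Take a union bound over the $2^m\le\exp(\delta^{-c})$ sets $S$, and remove the conditioning on $\mathcal R$. ∎

### C. Proof of Theorem 4(b)

Put $D=(1+\gamma)D_*$. By (12), $N\ge D|T|$, so

$$r|T|\le IN/\Lambda.\tag{15}$$

The next two lemmas hold for a codebook built from any class of $\kappa$-regular factors. For $A\subseteq\Omega[T]$, let $\mathcal N_A$ consist of those $X\in\mathcal N$ with $|X_e-L_e|\le\delta$ for all $e\in A$.

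**Lemma 5.** *Uniformly in $A$,*

$$\log|\mathcal N_A|\le\frac{I\,(N-|A|)}{1+\gamma}+o(N).$$

*Proof:* Apply Lemma 2(i) with no vertices placed first, and choose the cubes in the resulting order. Suppose $v$ has $t$ earlier neighbors in $A_0$, along edges $e_1,\dots,e_t$. Given the earlier cubes, fix one member of $\mathcal N_A$ that uses them, and let $y_1,\dots,y_t$ be its vectors at these neighbors.

Every point $z$ of a possible cube for $v$ satisfies $|\langle y_a,z\rangle-L_{e_a}|\le\delta+2r\eta\le2\delta$ for all $a\le t$. By regularity, these points fill a volume at most $2^{r-t}(4\delta/\kappa)^t$. There are thus at most $\delta^{t-r}(16r\Lambda/\kappa)^r$ possible cubes. Multiplying over $v$ and using (15),

$$\log|\mathcal N_A|\le\Lambda\big(r|T|-w_\emptyset(A)\big)+o(N)=\Lambda\sum_{v\in T}\frac{2r^2}{d_v+2r}+o(N).$$

Let $\alpha=\Lambda^{-1/2}$ and $T'=\{v\in T:d_v\le\alpha D\}$. By (12), $N-|A|\ge(1-\alpha)D|T'|$. The vertices of $T'$ therefore contribute at most

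$$\Lambda r|T'|\le\frac{I(N-|A|)}{(1+\gamma)(1-\alpha)}.$$

The others contribute at most $2\Lambda r^2|T|/(\alpha D)\le2I^2N/(\alpha\Lambda)=o(N)$. ∎

Call a score *clean* if it is computed from unaltered messages. Let $\Psi(X)$ be the total clean score on $\Omega[T]$. Let $f(X)$ be the number of entries of $\Omega[T]$ at which $X$ and $L$ lie in different cells.

**Lemma 6.** *Fix $\tau>0$. For small $c$, with probability $1-e^{-\Omega(N)}$, all $X\in\mathcal N$ satisfy*

$$\Psi(X)\le(I+\tau)N-\frac{\gamma I}{1+\gamma}f(X).\tag{16}$$

*Proof:* Fix the dithers. By the sign-pattern bound and (15), there are at most $(100mn)^{r|T|}=e^{o(N)}$ possible sets $A$ on which the cells of $X$ and $L$ agree. Fix one.

On $A$, the score of $X$ equals that of $L$. By Hoeffding's inequality, it exceeds $I|A|+\tau N/2$ with probability at most $e^{-\tau^2N/(8\varepsilon^2)}$.

Off $A$, the labels of $X$ are independent of the messages, so the exponential of its score has mean one. Markov's inequality and Lemma 5 show that, except with probability $e^{-\tau N/2+o(N)}$, every $X$ with agreement set $A$ scores at most $I(N-|A|)/(1+\gamma)+\tau N/2$ there. Add the two bounds and take a union bound over $A$. ∎

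The codeword $\tilde L$ that uses the same cubes as $L$ satisfies $\|\tilde L-L\|_\infty\le\delta/\Lambda$. Each of its entries leaves the cell of $L_e$ with probability at most $1/\Lambda$. Its clean scores are therefore independent, bounded by $\varepsilon$, and have means at least $I-2\varepsilon/\Lambda$. Hence $\Psi(\tilde L)\ge(I-\tau)N$ with probability $1-e^{-\Omega(N)}$.

An altered message changes a score by at most $2\varepsilon$, so $\Psi(\hat L)\ge(I-\tau-4\varepsilon c)N$. For small $\tau$ and $c$, (16) gives $f(\hat L)\le\theta N$. ∎

### D. Proof of Theorem 1(b)

Write $L$ for $L_S$. The core is the whole rectangle, so $N=kn$, and $k,n>(1+\gamma)r\Lambda/I$. Set

$$g=I-\frac{I}{1+\gamma/2},\qquad\beta=\frac g{8\varepsilon},\qquad b=\sqrt{2\mu r}.$$

Choose $\xi>0$ so small that, with $\xi'=3rb\xi$,

$$2r\sqrt\xi\le\min\{\beta,1/(2\mu r)\},\qquad2(2\xi')^\beta\le e^{-2I}.\tag{17}$$

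Next choose $\theta\le\xi^2/2$ with $h_2(\theta)+I\theta\le\xi^2/16$. Then choose $\tau\le g/8$ small enough in terms of $\theta$, and finally choose $c$. The exceptional events below have total probability at most $(k+n)e^{-\Omega(\min(k,n))}\le\delta^c$.

Hoeffding's inequality in each row and column shows that $\tilde L$ passes the decoder's test. Let $X$ be any codeword that passes, and put $E=X-L$. By Lemma 6, $f(X)\le\theta N$.

*Step 1: most errors are much smaller than a cell.* Call an entry bad if $|E_e|>\xi\delta$. The union of the sets $\mathcal N_A$ with $|A|\ge(1-\theta)N$ is nonrandom and contains $X$. By Lemma 5, its size is at most $e^{\xi^2N/16+o(N)}$.

For a fixed member, the dithers separate each bad entry from $L_e$ independently with probability at least $\xi$. If it has more than $\xi N$ bad entries, then $f\le\theta N$ has probability at most $e^{-\xi^2N/8}$, by Chernoff's bound. A union bound shows that $X$ has at most $\xi N$ bad entries.

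*Step 2: the error is small on a large rectangle.* We combine a rectangle argument from [8] with a maximum-volume basis, as in [1]. Let $S_0$ be the rows with at most $\sqrt\xi\,n$ bad entries, so $|S_0|\ge(1-\sqrt\xi)k$.

Among these rows of $E$, choose a basis of their span with maximum volume. It has at most $2r$ members. By Cramer's rule, every row in $S_0$ is a combination of them with coefficients in $[-1,1]$. Let $J_0$ be the columns in which no basis row is bad. Then

$$|J_0|\ge(1-2r\sqrt\xi)n,\qquad|E_{ij}|\le2r\xi\delta\quad\text{on }S_0\times J_0.\tag{18}$$

*Step 3: every row is near the true row space.* Let $w_l$ be the rows of an orthonormal basis of the column space of $X$. By incoherence and (17), the eigenvalues of $W=\sum_{l\in S_0}w_lw_l^T$ are at least $\frac12$. For any row $i$, the coefficients $a_l=w_l^TW^{-1}w_i$ satisfy

$$X_i=\sum_{l\in S_0}a_lX_l,\qquad\|a\|_1\le\sqrt{k\,w_i^TW^{-1}w_i}\le b.\tag{19}$$

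Put $z=\sum_{l\in S_0}a_lL_l$. In every coordinate, $z$ is within $r\xi\delta$ of a member $z'$ of the nonrandom set

$$\mathcal Z=\{Vy:\ y\in\xi\delta\,\mathbb Z^r,\ \|y\|_\infty\le b+1\}.$$

We have $\log|\mathcal Z|\le In/(1+\gamma)+o(n)$. By (18), $|X_{ij}-z'_j|\le\xi'\delta$ for $j\in J_0$.

*Step 4: every row is accurate on $J_0$.* With high probability, two properties hold for all rows $i$ and all $z'\in\mathcal Z$.

1. At most $\beta n$ coordinates $z'_j$ lie within $\xi'\delta$ of a cell boundary of $q_{ij}$.
2. If $|z'_j-L_{ij}|\le\delta$ for fewer than $r$ indices $j$, the clean score of $z'$ in row $i$ is at most $(I-g)n$.

For a given pair $(i,z')$, the first fails with probability at most $2^n(2\xi')^{\beta n}\le e^{-2In}$. For the second, the exponential of the score has mean at most $e^{r\varepsilon}$, so it fails with probability at most $e^{r\varepsilon-In/(1+\gamma/2)}$. Both bounds survive a union over $\mathcal Z$.

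Take $z'$ from Step 3. By the first property and (18), its cells differ from those of $X_i$ in at most $2\beta n$ places. Its clean score is thus at least

$$(I-\tau-2\varepsilon c-4\varepsilon\beta)n>(I-g)n.$$

By the second property, $z'=Vy$ is within $\delta$ of $L_i=Vu_i$ in $r$ coordinates. Regularity and Cramer's rule give $\|y-u_i\|_\infty\le r!\,\delta\kappa^{-r}$. Hence $\|z-L_i\|_\infty=O(\delta\kappa^{-r})$, and $|E_{ij}|=O(\delta\kappa^{-r})$ for all $i$ and all $j\in J_0$.

*Step 5: all entries are accurate.* Steps 3 and 4 with rows and columns exchanged give $|E_{lj}|=O(\delta\kappa^{-r})$ for all $l\in S_0$ and all $j$. By (19), every entry satisfies

$$|E_{ij}|\le\sum_{l\in S_0}|a_l|\,|E_{lj}|+|z_j-L_{ij}|=O(\delta\kappa^{-r}).$$

Since $\kappa\ge\delta^c$, this proves (5). ∎

### E. Proof of Theorem 2

For a capacity-achieving output law $Q$, every input $a$ satisfies $\mathrm{KL}(P(\cdot|a)\,\|\,Q)\le I$. By Azuma's inequality, the sum of $\iota$ over the $mn$ channel uses exceeds $(1+\gamma/4)Imn$ with probability at most $e^{-cmn}$. By Lemma 1 with $\sigma=1$ and $\kappa=\delta^{\gamma/4}$, the factors are irregular with probability at most $\delta^c$.

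Outside these two events, change measure so that the outputs are independent with law $Q$. Success has probability at most $e^{(1+\gamma/4)Imn}$ times the probability of success and regularity under the new measure. Under that measure, $\hat L$ is independent of $L$.

Success confines each $L_e$ to an interval of length $2\delta\sqrt{mn}$. The full rectangle has empty $(1-\gamma)D_*$-core, so Lemmas 2(ii) and 3 bound the latter probability by

$$\Big(\frac{2\delta\sqrt{mn}}\kappa\Big)^{mn/((1-\gamma)\Lambda/I+2)}=\exp\Big[-\frac{1-\gamma/4-o(1)}{1-\gamma+o(1)}Imn\Big]\le e^{-(1+\gamma/2)Imn}.$$

This proves (6).

For the last claim we use the extremality of randomized response; see [11]. Suppose the probability that a private bit equals $1$ has infimum $a$ and supremum $b$ over all inputs. Privacy implies that

$$s_0=\frac{e^\varepsilon a-b}{e^\varepsilon-1},\qquad s_1=\frac{e^\varepsilon b-a}{e^\varepsilon-1}$$

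lie in $[0,1]$. Apply randomized response to an input bit, and on output $y$ report $1$ with probability $s_y$. The two inputs give probabilities $a$ and $b$, and a random input gives any intermediate value. Thus randomized response simulates the given mechanism. ∎

### F. Proof of Theorem 3

Implied constants depend only on $r,\nu,\varepsilon$. We choose $\beta$, then $\Gamma$, then $c$. For small $c$, the number $R$ exceeds any prescribed multiple of $cm/\log n\ge\log(n/\sigma)$.

We use two standard facts.

- If an $m\times m$ matrix has independent centered entries with variance at most $s^2$ and magnitude at most $b$, its spectral norm is $O(s\sqrt{m\log n}+b\log n)$ with probability $1-n^{-10}$, for $n\ge m$ [20].
- For matrices of the same size, $\|B^+-F^+\|\le3\max(\|B^+\|,\|F^+\|)^2\|B-F\|$ [22].

*(a)* First give the decoder the true pads, and write $L$ for one block. Except with probability $n^{-10}$, each row and column has at most $2\beta m$ entries with $\ell_e<R$. We show by induction that $\|X-L\|_\infty\le\Delta:=\Delta_\ell$ at the start of stage $\ell$. This is clear for $\ell=0$.

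For $|a-a'|\le\frac12$, we have $\mathbb E_\phi\,s(a+\phi)s(a'+\phi)=1-4|a-a'|$. Consequently,

$$\mathbb E_\phi\Big[s\Big(\frac{L_e}{4\Delta}+\phi\Big)\,s\Big(\frac{X_e}{4\Delta}+\phi+\frac14\Big)\Big]=\frac{L_e-X_e}{\Delta}.$$

Condition on the earlier stages. Each unused entry joins stage $\ell$ independently with probability $p$. Hence $G-L=E_0+E_1$, where $E_0$ is supported on previously used entries and is bounded by $\Delta$. The entries of $E_1$ are independent and centered, with variance $O(\Delta^2/p)$ and magnitude $O(\Delta/p)$.

The row and column counts give $\|E_0\|\le2\beta m\Delta$. For large $\Gamma$, the first fact gives $\|E_1\|\le\beta m\Delta$.

Fix $(i,j)$, and let $F$ be $L$ without row $i$ and column $j$. The first rank-$r$ approximation is within $O(\beta m\Delta)$ of $F$ in Frobenius norm. Clipping does not increase this distance, and the second approximation at most doubles it. For small $\beta$, the $r$-th singular value of $B$ is therefore at least $m/(2\nu)$, and

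$$\|B^+\|=O(1/m),\qquad\|B^+-F^+\|=O(\beta\Delta/m).$$

The $r$ pairs of singular vectors of $B$ are singular vectors of the clipped matrix, whose entries are bounded by $r$. Their entries are thus $O(m^{-1/2})$. They are also independent of row $i$ and column $j$ of $E_1$.

By the scalar Bernstein inequality for $E_1$ and the counts for $E_0$, their inner products with $(G-L)_{i,-j}$ and $(G-L)_{-i,j}$, respectively, are $O(\beta\Delta\sqrt m)$, except with probability $O(n^{-10})$.

Since $F$ and $L$ both have rank $r$, we have $L_{ij}=L_{i,-j}F^+L_{-i,j}$. The two outer vectors have norm $O(\sqrt m)$. Expanding the product and using $\Delta\le r$ gives

$$|G_{i,-j}B^+G_{-i,j}-L_{ij}|=O(\beta\Delta+\beta^2\Delta^2)\le\Delta/2$$

for small $\beta$. A union bound over entries and stages completes the induction. The final error is at most $r2^{-R}$.

With true pads, the estimates are independent of the dithers $\omega_e$. The probability that some accurate estimate lies in a different cell from the true entry is at most $mn\,r2^{-R}/\delta\le1/(2n)$. Otherwise Algorithm 1 computes every pad correctly and coincides with the decoder just analyzed.

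*(b)* This is a leftover-hash argument [9]. Let $S$ be the set of $k$ sensors. Except with probability $2m\sqrt\delta/\sigma$, all $|u_{i1}|\ge\sqrt\delta$.

Fix $j\le n-m$. Condition on such a $U$, on all $v_{j'}$ with $j'\ne j$, and on all public randomness except the labels of column $j$. Condition also on the messages of $S$ before time $j+m$, except those at time $j$. These messages involve neither $v_j$ nor the labels of column $j$. By smoothness, any given cell still contains $L_{ij}$ with probability at most $\sqrt\delta/\sigma$.

Let $K=(H_{ij}(q_{ij}(L_{ij})))_{i\in S}$ be the pad for time $j+m$. Two values of $v_j$ that share no cell in these rows give the same pad with probability $2^{-k}$ over the labels. Expanding the square with two independent copies of $v_j$ gives, for each $y\in\{\pm1\}^k$,

$$\mathbb E_H\sum_{a}\big(\mathbb P(Y_{S,j}=y,K=a\mid H)-2^{-k}\mathbb P(Y_{S,j}=y)\big)^2\le k\sqrt\delta/\sigma.$$

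Apply the Cauchy–Schwarz inequality and sum over $y$. Up to total variation $4^k\delta^{1/4}/\sqrt\sigma$, the pad $K$ is uniform and independent of the labels and of $Y_{S,j}$.

The unpadded signs at time $j+m$ are fixed by the conditioning. Up to the same distance, the messages at that time are therefore fair signs, independent of $Z$ and of all earlier messages of $S$. Summing over $j$ bounds the total distance by

$$n\Big(\frac{4^k2^{-R/8}}{\sqrt\sigma}+\frac{2m\,2^{-R/4}}\sigma\Big)\le e^{-cm/\log n}$$

for small $c$. ∎
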